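\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}

\begin{document}
\title{Time-Invariant Free-Will Arbitrary Time Consensus of Integrator Chains on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free-will arbitrary time (FwAT) consensus laws of Tran et al.\ \cite{Tran} bring single and double integrators on an undirected graph to agreement by a prespecified time. They use a common clock, communication, and a diverging gain whose coefficient exceeds $1/\lambda_2^2$. In this note, we obtain FwAT consensus of integrator chains of any order, on every fixed weighted digraph with a spanning tree, by a continuous, time-invariant and memoryless function of each agent's sum of relative states. The graph enters through one gain, which must be at least a constant, depending only on the order, times $H=\max\{\max_{i,j}(x_i-x_j):\|\mc L\m x\|_\infty\le1\}$. With the smallest such gain, and for a given bound on the initial measurements, the worst-case peak input is within a graph-independent factor of that of the best centralized controller. For indexed agents with weights $a_{ij}\le\bar a_i$, we show that $H$ can be kept bounded over all connected undirected graphs of all sizes if and only if $\sum_i\bar a_i^{-1/2}<\infty$. The time-invariant law need not preserve the average. We also give a linear law with a clock that needs no graph parameter, tolerates arbitrary switching among unit-weight digraphs with spanning trees, and preserves the average on balanced graphs.
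\end{abstract}

\section{Introduction}
Coordination tasks with a deadline call for consensus laws whose settling time is chosen by the user. In finite-time control the settling time depends on the initial state \cite{Bhat}. In fixed-time control it is bounded uniformly \cite{Polyakov}. In free-will arbitrary time (FwAT) consensus \cite{Pal}, closely related to prescribed-time and predefined-time consensus, the bound is itself a parameter of the law. Tran, Trinh, Nguyen and Ahn \cite{Tran} identified a gap in \cite{Pal} and proved FwAT consensus of single and double integrators on connected undirected graphs. The journal version of \cite{Tran} also considers higher orders.

One group of methods relies on a common clock. It includes \cite{Pal,Tran}, the time-varying gains of \cite{Wang}, the time base generators of \cite{Colunga}, and the motion planning of \cite{Planning}. Several of these apply to directed graphs. A second group uses time-invariant laws. For single integrators on undirected graphs, \cite{Parsegov,Aldana} assign the settling time using the algebraic connectivity and the network size. The adaptive laws of \cite{ZuoKe} avoid these data, but reach only a residual set in fixed time. For higher orders, leader-following consensus has been obtained in fixed time with communicating observers \cite{ZuoTian} and in finite time with homogeneous feedback \cite{Li}. To our knowledge, no earlier work identifies the graph quantity that decides whether a memoryless law can meet a deadline with a given input budget.

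This note makes four contributions. First, we give a continuous, time-invariant and memoryless FwAT law for integrator chains of any order on any fixed digraph with a spanning tree (Theorem~\ref{thm:main}). It uses relative states only, has bounded inputs, and attenuates persistent disturbances. Its gain is proportional to a quantity $H$, which is at most $(2+\ln n)/\lambda_2$ on the graphs of \cite{Tran}. Second, we prove that the smallest worst-case peak input of any controller, for given bounds on the time and the initial measurements, is of order $H$ (Theorem~\ref{thm:opt}). Third, for agents that know their own and their neighbors' indices, we find exactly how fast the weights must grow with the index for $H$ to be bounded on all connected undirected graphs (Theorem~\ref{thm:index}). Fourth, since the time-invariant law covers neither average consensus nor fast switching, we treat these with a linear law that has a clock but no graph parameter (Theorem~\ref{thm:clock}).

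Three earlier ideas are used. The implicitly defined scale comes from the controllability function and implicit Lyapunov function methods \cite{Korobov,ILF}. The reduction to first-order consensus by a Hurwitz combination of derivatives appears in \cite{Cheng}. The key estimate, Lemma~\ref{lm:descent}, is inspired by the regularizing effect of B\'enilan and Crandall \cite{BC}, in which nonlinearity bounds the velocity of a contractive flow by the size of its state. It takes the place of the usual quadratic Lyapunov function, and this is why neither symmetry nor a spectral gap is needed.

Section~\ref{sec:prel} collects the tools. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:graph} studies the dependence on the graph. Section~\ref{sec:app} treats formation control, and Section~\ref{sec:con} lists the remaining limitations.

\section{Preliminaries}\label{sec:prel}
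\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\osc(\m x)=\max_ix_i-\min_ix_i$. The order of the agents is $m\ge1$. Let $\m A\in\mb R^{m\times m}$ be the upper shift matrix, $\m b=[0,\ldots,0,1]^\top$, $\m J=\diag(0,\ldots,m-1)$ and $\gamma^{\m J}=\diag(1,\ldots,\gamma^{m-1})$. The vector $\m c$ has entries $c_l=\binom{m-1}{l}$, $0\le l<m$, so $\m c^\top\m b=1$.

\subsection{Graph theory}
A weighted digraph on $\mc V=\{1,\ldots,n\}$, $n\ge2$, is given by weights $a_{ij}\ge0$. There is an edge from $j$ to $i$, meaning that $i$ senses $j$, if $a_{ij}>0$. The Laplacian acts on scalars or vectors by $(\mc L\m x)_i=\sum_ja_{ij}(x_i-x_j)$. Thus
\begin{equation}\label{eq:max}
x_i=\max\nolimits_jx_j\quad\Longrightarrow\quad(\mc L\m x)_i\ge0 .
\end{equation}
The kernel of $\mc L$ is $\mathrm{span}(\m 1_n)$ exactly when the graph has a directed spanning tree \cite{Ren}. In that case
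\begin{equation}\label{eq:H}
H=H(\mc L):=\max\{\osc(\m x):\|\mc L\m x\|_\infty\le1\}
\end{equation}
is finite and positive. Quantities of this kind serve as mixing measures for Markov chains \cite{ALW}.

\begin{Lemma}\label{lm:spec}
For a connected graph with symmetric weights, $1/\lambda_2\le H\le(2+\ln n)/\lambda_2$, where $\lambda_2$ is the smallest positive eigenvalue of $\mc L$.
\end{Lemma}
\begin{proof}
An eigenvector for $\lambda_2$ changes sign, so it has $\osc(\m x)\ge\|\m x\|_\infty$. This gives the lower bound. If $\m x\perp\m 1_n$ and $\|\mc L\m x\|_\infty\le1$, then $\m x=\int_0^\infty\mathrm e^{-\mc Lt}\mc L\m x\,dt$. Each entry of the integrand is bounded by $\min\{1,\sqrt n\,\mathrm e^{-\lambda_2t}\}$, whose integral is $(1+\frac12\ln n)/\lambda_2$.
\end{proof}

\subsection{Fixed-time stability theory}
Agent $i$ has state $\m x_i=[x_i,\dot x_i,\ldots,x_i^{(m-1)}]^\top$ and dynamics
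\begin{equation}\label{eq:agent}
\dot{\m x}_i=\m A\m x_i+\m b(u_i+w_i).
\end{equation}
The disturbance $\m w=(w_i)$ is zero unless stated otherwise. Uniqueness of solutions is not assumed, and our convergence claims concern all solutions.

\begin{definition}
A law achieves FwAT consensus within a prespecified $T>0$ if every solution exists on $[t_0,\infty)$, satisfies $\m x_1(t)=\cdots=\m x_n(t)$ for $t\ge t_0+T$, and $\sup_{t,i,j}\|\m x_i(t)-\m x_j(t)\|$ tends to zero with the initial disagreement.
\end{definition}

We use the following comparison theorem of Kamke and Wa\.zewski.
\begin{Lemma}\cite{Walter}\label{lm:comp}
Let $\m f(s,\bm\zeta)$ be continuous on $[s_0,s_1]\times\mb R^n$, with $f_i$ nondecreasing in $\zeta_j$ for $j\ne i$. For every $\bm\zeta_0$, the system $\bm\zeta'=\m f(s,\bm\zeta)$ has a solution from $\bm\zeta_0$ that continues as long as it is bounded and dominates, entrywise, every solution with $\bm\zeta(s_0)\le\bm\zeta_0$.
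\end{Lemma}
We also use a standard fact about the maximum of finitely many continuous functions. If those attaining the maximum at some time are differentiable there, then the upper Dini derivative $D^+$ of the maximum is the largest of their derivatives.

\section{Time-Invariant Consensus of Any Order}\label{sec:main}
In this section, we examine the gain condition of \cite{Tran}, introduce the new law, and prove its convergence.
\begin{Assumption}\label{ass}
The weighted digraph is fixed and has a directed spanning tree. Agent $i$ measures $\m e_i=\sum_ja_{ij}(\m x_i-\m x_j)\in\mb R^m$.
\end{Assumption}

\subsection{Comments on the protocols of \cite{Tran}}
Theorem~1 of \cite{Tran} concerns $\dot{\m x}=\frac{\eta}{t_f-t}\mc L\mathrm e^{-\mc L\m x}$, with an entrywise exponential and $\eta>1/\lambda_2^2$. In Theorem~2 there, double integrators are made to obey this equation from an intermediate time on.

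\subsubsection*{Example 1}
For two agents, $\lambda_2=2$ and $d=x_1-x_2$ obeys $\dot d=-4\eta\sinh(d)/(t_f-t)$. Hence $\tanh(d/2)=C(t_f-t)^{4\eta}$. Let $C\ne0$. If $0<\eta<1/4$, the velocities are unbounded, so the spectral condition cannot simply be dropped. If $1/4<\eta<1/2$, the condition holds, but the accelerations are unbounded. These are the inputs of the double integrators.

\subsection{Proposed consensus law}
For $\eta>0$ and $0<\epsilon\le1/(4m\|\m c\|)$, define
\begin{gather*}
\gamma(\theta)=\eta(1+\epsilon^2\theta^2),\qquad \m D(\theta)=\mathrm e^\theta\gamma(\theta)^{\m J},\\
R(\theta)=\mathrm e^\theta\gamma(\theta)^m .
\end{gather*}
Since $|d\ln\gamma/d\theta|\le\epsilon$, the function $R$ increases from $0$ to $\infty$, and
\begin{equation}\label{eq:slope}
-\tfrac32\le\tfrac{d}{d\theta}\ln\|\m D(\theta)^{-1}\m e\|\le-\tfrac12\qquad(\m e\ne\m 0).
\end{equation}
Thus $\|\m D(\theta)^{-1}\m e\|=1$ has a unique root $\theta(\m e)$, which is smooth in $\m e\ne\m 0$. Set $\theta(\m 0)=-\infty$, $\sigma(\m 0)=0$, and
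\begin{align*}
\sigma(\m e)&=\m c^\top\gamma(\theta(\m e))^{m\m I-\m J}\m e,\\
\phi(r)&=\sgn(r)\big(|r|^{1/2}+r^2\big).
\end{align*}
The function $\sigma$ is odd. It is continuous at $\m 0$ because $|\sigma(\m e)|\le\|\m c\|R(\theta(\m e))$. We propose the law
\begin{equation}\label{eq:law}
u_i=-K\phi\big(\sigma(\m e_i)\big).
\end{equation}

\begin{Theorem}\label{thm:main}
For each $m\ge1$ there are positive constants $\epsilon$, $K_m$ and $\eta_m$, depending only on $m$, with the following property. Let Assumption~\ref{ass} hold, let $T>0$, and take
\begin{equation}\label{eq:gains}
K\ge K_mH(\mc L),\qquad\eta=\eta_m/T .
\end{equation}
\begin{enumerate}[(i)]
\item The law \eqref{eq:law} achieves FwAT consensus within $T$.
\item If $\max_i\|\m e_i(t_0)\|\le r$, then $|u_i(t)|\le KB$ for all $i$ and $t\ge t_0$, where $B$ depends only on $m$, $T$ and $r$.
\item If $\m w$ is continuous and $\|\mc L\m w(t)\|_\infty\le\bar w$ for all $t$, then every solution exists on $[t_0,\infty)$ and
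\[
|x_i^{(l)}(t)-x_j^{(l)}(t)|\le HT^{m-l}\bar w
\]
for all $i,j$, $0\le l<m$ and $t\ge t_0+T$.
\end{enumerate}
\end{Theorem}

The theorem rests on the next lemma, which is proved in Section~\ref{sec:analysis}. Write $\Theta(t)=\max_i\theta(\m e_i(t))$.

\begin{Lemma}\label{lm:step}
There are constants $S,M\ge1$, $\epsilon\le1/M$ and $K_m$, depending only on $m$, such that the following holds for $K\ge K_mH$ and every $\eta>0$. Let $\Theta(t_*)\le\theta_0$, and let $\m w$ be continuous with $\|\mc L\m w\|_\infty\le R(\theta_0)$. Then the solution exists on $[t_*,t_*+S/\gamma(\theta_0)]$, satisfies $\|\m D(\theta_0)^{-1}\m e_i\|\le M$ there for all $i$, and has $\Theta\le\theta_0-1$ at the right endpoint.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta_m=S(1+\pi/\epsilon)$, so $\eta_m\ge M$. Let $\bar w>0$ and define $\theta_w$ by $R(\theta_w)=\bar w$. Choose an integer $j_0\ge1$ with $\Theta(t_0)\le\theta_w+j_0$. Apply Lemma~\ref{lm:step} at the levels $\theta_w+j_0,\ldots,\theta_w+1$ in turn. Since $1/\gamma$ is unimodal, $\Theta\le\theta_w$ is reached after a time of at most
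\[
\sum_{j\in\mb Z}\frac{S}{\gamma(\theta_w+j)}\le\frac S\eta\Big(1+\int_{\mb R}\frac{d\theta}{1+\epsilon^2\theta^2}\Big)=T .
\]
Repeated use of the lemma at the level $\theta_w$ gives $\|\m D(\theta_w)^{-1}\m e_i\|\le M$ at all later times. Entry $l$ of $\m e_i$ is then bounded by $M\bar w\gamma(\theta_w)^{l-m}\le M\bar w\eta^{l-m}\le\bar wT^{m-l}$. With \eqref{eq:H}, this proves (iii) for $\bar w>0$. Letting $\bar w\downarrow0$ gives the case $\bar w=0$, and hence exact agreement in (i).

For $\m w=\m 0$, repeated use of the lemma at any level $\theta_0\ge\Theta(t_0)$ gives $\|\m e_i(t)\|\le M\|\m D(\theta_0)\|$ for all $t\ge t_0$. This bound does not involve the graph, so (ii) follows from the continuity of $\phi\circ\sigma$. As the initial disagreement tends to zero, we may let $\theta_0\to-\infty$, and then $\m D(\theta_0)\to\m 0$. This completes (i).
\end{proof}

\subsection{Convergence analysis}\label{sec:analysis}
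We rescale the system at the level $\theta_0$. In the new variables, the Hurwitz combination $y_i$ defined below becomes small quickly, and the rest of the state then decays as in a stable linear filter.

\subsubsection{Constants}
Suppose that the entries of $\m z(s)\in\mb R^m$ satisfy $z_l'=z_{l+1}$ for $l<m-1$, and let $y=\m c^\top\m z$. The first $m-1$ entries form a linear system with input $y$ and all poles at $-1$. The last entry is $y$ minus a linear combination of the others. Hence there is $C_0\ge1$, depending only on $m$, with
\begin{equation}\label{eq:slow}
\|\m z(s)\|\le C_0\mathrm e^{-s/2}\|\m z(0)\|+C_0\int_0^s|y|+|y(s)| .
\end{equation}
Fix the constants
\begin{gather*}
S=2\ln(10C_0),\qquad M=C_0+\|\m c\|+1,\\
N=\|\m c\|(M+1),\qquad \rho=\frac{1}{10\,(C_0(1+18S)+18)},
\end{gather*}
and $h=\rho/(2N)$. Note that $\rho<1/180$.

\subsubsection{Rescaling}
Put $R=R(\theta_0)$ and $s=\gamma(\theta_0)(t-t_*)$, and let a prime on a function of time denote $d/ds$. Define $\m L=H\mc L$ and
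\begin{gather*}
\m p_i=\m D(\theta_0)^{-1}\m x_i/H,\quad \m z_i=(\m L\m p)_i=\m D(\theta_0)^{-1}\m e_i,\\
y_i=\m c^\top\m z_i,\qquad\tilde\sigma(\m z)=\sigma(\m D(\theta_0)\m z)/R,\\
\psi(r)=\phi(Rr)/\phi(R),\qquad k=K\phi(R)/(HR).
\end{gather*}
Then $k\ge K_m$ because $\phi(R)\ge R$, and
\begin{equation}\label{eq:osc}
\osc(\bm\xi)\le\|\m L\bm\xi\|_\infty\quad\text{for all }\bm\xi\in\mb R^n .
\end{equation}
With $U_i=\psi(\tilde\sigma(\m z_i))$, the closed loop reads
\begin{equation}\label{eq:scaled}
\m p_i'=\m f_i-k\m bU_i,\qquad\m z_i'=\m g_i-k\m b(\m L\m U)_i,
\end{equation}
where $\m f_i=\m A\m p_i+\m bw_i/(HR)$ and $\m g_i=(\m L\m f)_i=\m A\m z_i+\m b(\mc L\m w)_i/R$. Whenever $\max_i\|\m z_i\|\le M$, we have
\begin{equation}\label{eq:bounds}
|y_i|\le N,\quad\|\m g_i\|\le M+1,\quad|\m c^\top(\m f_i-\m f_j)|\le N,
\end{equation}
where the last bound uses \eqref{eq:osc}.

For every $R$, the function $\psi$ is a convex combination of $\sgn(r)|r|^{1/2}$ and $\sgn(r)r^2$. Therefore, as $R$ varies, the functions $\psi$ are equicontinuous on $[-4N,4N]$. Their derivatives are equicontinuous on $[\rho,4N]$ and satisfy $0<\beta_1\le\psi'\le\beta_2$ there, with $\beta_1,\beta_2$ depending only on $m$. The function $\tilde\sigma$ is nearly linear, as shown in Appendix~\ref{app:lin}.

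\begin{Lemma}\label{lm:lin}
The function $\tilde\sigma$ is increasing in its last argument. For every $\delta>0$ and all sufficiently small $\epsilon$, depending only on $m$ and $\delta$,
\begin{align*}
|\tilde\sigma(\m z)-\m c^\top\m z|&\le\delta&&\text{if }\|\m z\|\le5N,\\
\|\nabla\tilde\sigma(\m z)-\m c\|&\le\delta&&\text{if }\delta\le\|\m z\|\le5N .
\end{align*}
\end{Lemma}

\subsubsection{Fast decay}
For $r>0$ and $\ell\ge0$, let
\[
G(r,\ell)=\psi'(r)(r-\ell)-\psi(r)+\psi(\ell).
\]
This quantity would vanish if $\psi$ were linear. The next lemma shows that $\max_iy_i$ falls quickly through any range on which $G$ stays away from zero, whatever its sign.

\begin{Lemma}\label{lm:descent}
For $\epsilon$ small enough and $K_m$ large enough, depending only on $m$, the following holds. Let $\max_i\|\m z_i\|\le M$ on $[s_0,s_0+h]$. Let $0\le\ell\le N$ and $\rho\le r_1\le r_2\le N$ satisfy
\begin{equation}\label{eq:gap}
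|G(r,\ell)|\ge\rho^2/10\quad\text{for }r_1\le r\le r_2+\ell+2\rho .
\end{equation}
If $\max_iy_i(s_0)\le r_2$, then $\max_iy_i(s_0+h)\le r_1+3\rho$.
\end{Lemma}
\begin{proof}
We use Lemma~\ref{lm:lin} with $\delta\le\rho/(1+\|\m c\|)$, to be reduced once more below.

\emph{Step 1: a shifted upper solution.} Regard $\m g_i(s)$ as given functions of time, and consider
\begin{equation}\label{eq:hat}
\hat{\m z}_i'=\m g_i-k\m b(\m L\hat{\m U})_i,\qquad\hat{\m z}_i(s_0)=\m z_i(s_0)+\ell\m b,
\end{equation}
where $\hat\sigma_i=\tilde\sigma(\hat{\m z}_i)$ and $\hat U_i=\psi(\hat\sigma_i)$. The first $m-1$ entries of $\hat{\m z}_i$ and $\m z_i$ coincide. The last entries obey a system to which Lemma~\ref{lm:comp} applies, because $\psi\circ\tilde\sigma$ is increasing in its last argument. Choose the solution given by that lemma. Then $\hat y_i:=\m c^\top\hat{\m z}_i\ge y_i$.

As long as $\|\hat{\m y}\|_\infty\le3N$, we have $\|\hat{\m z}_i\|\le M+4N\le5N$, and so $|\hat\sigma_i-\hat y_i|\le\delta$. If moreover $|\hat\sigma_i|\ge\rho$, then $\|\hat{\m z}_i\|\ge\delta$, and
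\begin{equation}\label{eq:sig}
|\hat\sigma_i'+k\alpha_i(\m L\hat{\m U})_i|\le2N,\qquad|\alpha_i-1|\le\delta,
\end{equation}
where $\alpha_i=\m b^\top\nabla\tilde\sigma(\hat{\m z}_i)$. An index that maximizes $\hat\sigma_i$ also maximizes $\hat U_i$. By \eqref{eq:max}, $D^+\max_i\hat\sigma_i\le2N$ whenever this maximum exceeds $\rho$. Since $2\delta\le\rho$,
\begin{equation}\label{eq:growth}
\hat y_i(s)\le\max\{\rho,\max\nolimits_j\hat y_j(s_0)\}+\rho+2N(s-s_0).
\end{equation}
The same bound holds for $-\hat{\m y}$. Hence $\|\hat{\m y}\|_\infty\le2N+2\rho<3N$, the solution exists on $[s_0,s_0+h]$, and $\hat y_i\le r_2+\ell+2\rho$ there.

\emph{Step 2: a potential.} Let $\xi_i=\m c^\top\m p_i-k\int_{s_0}^s(\hat U_i-U_i)$. By \eqref{eq:scaled}, \eqref{eq:hat} and \eqref{eq:osc},
\begin{equation}\label{eq:xi}
(\m L\bm\xi)_i=\hat y_i-\ell,\quad\xi_i'=\m c^\top\m f_i-k\hat U_i,\quad\osc(\bm\xi)\le4N .
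\end{equation}
The function $G(\cdot,\ell)$ has constant sign on the interval in \eqref{eq:gap}. Let $\nu$ have this sign and $|\nu|=\rho\beta_1/(4N)$. Consider
\[
P(s)=\max_{i,j}\big[\hat U_i-\nu(\xi_i-\xi_j)\big]\ \ge\ \max_i\hat U_i .
\]

\emph{Step 3: decrease of $P$.} Suppose that $P>\psi(r_1+2\rho)$, and let $(i,j)$ attain the maximum. Then
\[
\hat U_i>\psi(r_1+2\rho)-\rho\beta_1\ge\psi(r_1+\rho).
\]
Thus $\hat\sigma_i>r_1+\rho$, estimate \eqref{eq:sig} applies, and $\hat y_i$ lies in the interval in \eqref{eq:gap}. The index $i$ maximizes $\hat{\m U}-\nu\bm\xi$, and $j$ maximizes $\nu\bm\xi$. From \eqref{eq:max} and \eqref{eq:xi},
\begin{equation}\label{eq:active}
(\m L\hat{\m U})_i\ge\nu(\hat y_i-\ell),\qquad\nu(\hat y_j-\ell)\ge0 .
\end{equation}
The first inequality, together with \eqref{eq:bounds}, \eqref{eq:sig} and \eqref{eq:xi}, gives
\begin{gather*}
\big[\hat U_i-\nu(\xi_i-\xi_j)\big]'\le-k\nu\Gamma+2N\beta_2+N|\nu|,\\
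\Gamma:=\alpha_i\psi'(\hat\sigma_i)(\hat y_i-\ell)-\psi(\hat\sigma_i)+\psi(\hat\sigma_j).
\end{gather*}
By equicontinuity, we can fix $\delta$, depending only on $m$, so that replacing $(\alpha_i,\hat\sigma_i,\hat\sigma_j)$ by $(1,\hat y_i,\hat y_j)$ changes $\Gamma$ by at most $\rho^2/20$. This determines how small $\epsilon$ must be. The second inequality in \eqref{eq:active} gives $\nu\psi(\hat y_j)\ge\nu\psi(\ell)$. Therefore
\[
\nu\Gamma\ge\nu G(\hat y_i,\ell)-|\nu|\rho^2/20\ge|\nu|\rho^2/20 .
\]
So, whenever $P>\psi(r_1+2\rho)$,
\[
D^+P\le-K_m|\nu|\rho^2/20+2N\beta_2+N|\nu| .
\]
Also $P(s_0)\le16N^2+\rho\beta_1$. Choose $K_m$ so that the right-hand side above is at most $-(16N^2+\rho\beta_1)/h$. Then $P(s_0+h)\le\psi(r_1+2\rho)$. At that time, $y_i\le\hat y_i\le\hat\sigma_i+\delta\le r_1+3\rho$ for all $i$.
\end{proof}

The function $G(\cdot,0)$ changes sign, so one application of Lemma~\ref{lm:descent} does not always suffice. Two applications with different $\ell$ do.

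\begin{Lemma}\label{lm:fast}
If $\max_i\|\m z_i\|\le M$ on $[s-2h,s]$, then $\|\m y(s)\|_\infty\le18\rho$.
\end{Lemma}
\begin{proof}
Since the law is odd, it suffices to bound $\max_iy_i$. On $r>0$, $\psi$ is a positive multiple of $r^{1/2}+R^{3/2}r^2$, which is convex for $r\ge r_*:=1/(4R)$. Also $\psi(r)\ge r^2$ for $0\le r\le1$.

Let $\ell=\max\{r_*,10\rho\}$. We claim that $\max_iy_i\le1.8\ell$ at the times $s-h$ and $s$. This follows from \eqref{eq:bounds} if $N\le1.5\ell$, so assume otherwise. With $\tau=(R\ell)^{3/2}\ge1/8$ and $(\sqrt{1.5}-1)^2/(2\sqrt{1.5})<1/48$, direct substitution gives
\[
\frac{G(1.5\ell,\ell)}{\psi(\ell)}\ge\frac{\tau/4-1/48}{1+\tau}\ge\frac1{108}.
\]
Moreover $\psi(\ell)\ge100\rho^2$, and $\partial_rG=\psi''(r)(r-\ell)\ge0$ for $r\ge\ell$. Hence \eqref{eq:gap} holds with $r_1=1.5\ell$ and $r_2=N$. Lemma~\ref{lm:descent} proves the claim, since $3\rho\le0.3\ell$.

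If $r_*\le10\rho$, the claim finishes the proof. Otherwise, for $\rho\le r\le2r_*$ we have $\tau:=(Rr)^{3/2}<4/11$, so
\[
G(r,0)=\frac{\tau-1/2}{1+\tau}\,\psi(r)\le-\frac{\rho^2}{10}.
\]
Apply Lemma~\ref{lm:descent} on $[s-h,s]$ with shift $0$, $r_1=\rho$ and $r_2=\min\{N,1.8r_*\}$, noting that $r_2+2\rho\le2r_*$. It yields $\max_iy_i(s)\le4\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:step}]
Take $\epsilon\le1/M$ and $K_m$ as in Lemma~\ref{lm:descent}. By hypothesis, $\|\m z_i(0)\|\le1$. The inputs are bounded while $\max_i\|\m z_i\|\le M$, so the solution continues as long as this holds. Let $[0,S']$ be the largest such interval within $[0,S]$.

The derivation of \eqref{eq:growth} applies to $\m z$ itself, and gives $|y_i(s)|\le\|\m c\|+3\rho$ for $s\le\min\{2h,S'\}$. Lemma~\ref{lm:fast} gives $|y_i(s)|\le18\rho$ for $2h\le s\le S'$. Hence $\int_0^{S'}|y_i|\le2hN+18\rho S=\rho(1+18S)$. By \eqref{eq:slow} and the choice of $\rho$,
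\[
\|\m z_i(s)\|\le C_0+\|\m c\|+\tfrac1{10}<M\quad\text{on }[0,S'] .
\]
Thus $S'=S$. At $s=S$, the same estimate gives $\|\m z_i(S)\|\le\frac1{10}+\frac1{10}<\mathrm e^{-3/2}$. By \eqref{eq:slope}, $\theta(\m e_i)\le\theta_0-1$.
\end{proof}

\subsubsection*{Example 2}
Consider the directed ring on $n$ nodes with all weights equal to $n$. Then $H=\lfloor n/2\rfloor/n\le1/2$, so one choice of gains in \eqref{eq:law} meets the deadline for every $n$. No bound in terms of the spectral gap predicts this, because the eigenvalue $\lambda=n(1-\mathrm e^{-2\pi\mathrm i/n})$ tends to $2\pi\mathrm i$.

Indeed, for $m=2$, every linear law $u_i=-[k_0,k_1]\m e_i$ with $k_0,k_1>0$ is unstable for large $n$. The roots of $s^2+2\pi\mathrm i(k_1s+k_0)$ have an imaginary sum and a nonreal product, so one of them has positive real part. This is a form of the scale fragility studied in \cite{Tegling}.

\subsection{Stopping at the consensus point}
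Theorem~2 of \cite{Tran} also brings the agents to rest, using every agent's absolute velocity. One such measurement is enough.

\begin{Corollary}\label{cor:rest}
Let $m=2$, let Assumption~\ref{ass} hold, and let agent $1$ be the root of a spanning tree. Delete the edges into agent $1$ and set $u_1=-(3/T)\phi(\dot x_1)$. Let the other agents use \eqref{eq:law} and \eqref{eq:gains} for the resulting graph. Then the inputs are bounded, and all agents are at rest at a common point for $t\ge t_0+2T$.
\end{Corollary}
\begin{proof}
Since $\int_0^\infty dr/\phi(r)\le3$, agent $1$ is at rest from $t_0+T$ on. As $\m e_1=\m 0$, its input acts as a bounded continuous disturbance $w_1$, which vanishes from that time. Apply Theorem~\ref{thm:main}(iii) up to $t_0+T$, and (i) afterwards.
\end{proof}

\section{Dependence on the Graph}\label{sec:graph}
This section shows that $H$ cannot be replaced by a quantity of smaller order, and then gives two ways to avoid knowing it.

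\subsection{Optimality of the peak input}
Fix $m$, $T$ and $r>0$. Let $u^*(\mc L)$ be the infimum of all $\bar u$ such that every initial state with $\max_i\|\m e_i(t_0)\|\le r$ can be steered to consensus at $t_0+T$ with $|u_i|\le\bar u$. The inputs may be computed centrally from the graph and all states.

\begin{Theorem}\label{thm:opt}
Under Assumption~\ref{ass},
\[
\frac r{2T}\,H(\mc L)\le u^*(\mc L)\le K_mB\,H(\mc L),
\]
and the law \eqref{eq:law} with $K=K_mH$ respects the upper bound. For any family of weighted digraphs with spanning trees, the following are equivalent:
\begin{enumerate}[(a)]
\item $H$ is bounded on the family;
\item one continuous law $u_i=-\kappa(\m e_i)$ achieves FwAT consensus within $T$ on every member, with a common input bound for $\max_i\|\m e_i(t_0)\|\le r$;
\item $u^*$ is bounded on the family.
\end{enumerate}
For $m=1$, the input bound in (b) may be replaced by the sign condition $e\,\kappa(e)\ge0$.
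\end{Theorem}
\begin{proof}
Let $\bm\xi$ attain \eqref{eq:H}. Start from $x_i^{(m-1)}=r\xi_i$, with all other entries zero. A difference $rH$ in the last entries must be removed in time $T$ at a rate of at most $2\bar u$. This gives the lower bound and (c)$\Rightarrow$(a). Theorem~\ref{thm:main} gives the upper bound and (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

For $m=1$, the law \eqref{eq:law} satisfies the sign condition. Conversely, let $\kappa$ satisfy it. Choose $e_+\in(0,1]$ maximizing $\kappa$ on $[-1,1]$, and $e_-\in[-1,0)$ minimizing it. Extend $\kappa$ by constants outside $[e_-,e_+]$. By \eqref{eq:max}, the modified system has $\dot e_i\le0$ when $e_i>e_+$ and $\dot e_i\ge0$ when $e_i<e_-$. Its solutions from $[e_-,e_+]^n$ therefore stay there and solve the original system. Their inputs are bounded independently of the graph, so the lower bound with $r=\min\{e_+,-e_-\}$ gives (a).
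\end{proof}

\subsection{Indexed agents in networks of unknown size}
Let sensing be mutual, and let each agent know its own index and those of its neighbors. A table of positive numbers $(a_{ij})_{i\ne j\in\mb N}$ is fixed in advance, and $a_{ij}$ is used whenever $i$ and $j$ are neighbors. The table need not be symmetric.

\begin{Theorem}\label{thm:index}
Let $\bar a_1,\bar a_2,\ldots$ be positive. There is a table with $a_{ij}\le\bar a_i$ for which $H$ is bounded over all $n$ and all connected undirected graphs on $\{1,\ldots,n\}$ if and only if
\[
\Sigma:=\sum\nolimits_{i\ge1}\bar a_i^{-1/2}<\infty .
\]
In that case, with $\mu_i=\bar a_i^{-1/2}$, the table
\begin{equation}\label{eq:table}
a_{ij}=\frac1{\mu_i(\mu_i+\mu_j)}
\end{equation}
gives $H\le\Sigma^2$. Hence \eqref{eq:law} with $K=K_m\Sigma^2$ and $\eta=\eta_m/T$ achieves FwAT consensus within $T$ on all these graphs.
\end{Theorem}
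\begin{proof}
Both directions use the resistance calculus for reversible chains \cite{LP}. For \eqref{eq:table}, let $\|\mc L\m x\|_\infty\le1$, and shift $\m x$ so that $\|\m x\|_\infty=\osc(\m x)/2$. The numbers $\mu_i+\mu_j$ sum to at most $2\Sigma$ along a simple path from a minimum of $\m x$ to a maximum. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\osc(\m x)^2}{2\Sigma}&\le\sum_{\text{edges }\{i,j\}}\frac{(x_i-x_j)^2}{\mu_i+\mu_j}\\
&=\sum_i\mu_ix_i(\mc L\m x)_i\le\frac{\Sigma\osc(\m x)}2 .
\end{align*}
Thus $H\le\Sigma^2$.

Now let $\Sigma=\infty$ and take any table with $a_{ij}\le\bar a_i$. Given a path $Q$ with $l$ nodes, number them by position. Choose masses $\pi_j>0$ with $\pi_ja_{j,j+1}=\pi_{j+1}a_{j+1,j}=:\omega_j$. They are unique up to a common factor. Put $\Pi_j=\pi_1+\cdots+\pi_j$ and $\tau(Q)=\sum_{j<l}\Pi_j/\omega_j$. For the reversed path $\bar Q$,
\[
\tau(Q)+\tau(\bar Q)=\Pi_l\sum_{j<l}\omega_j^{-1}\ge\Big(\sum_{j<l}a_{j,j+1}^{-1/2}\Big)^2 .
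\]
Given $C$, we can therefore split the indices $1,\ldots,n$, for some $n$, into two consecutive blocks and orient each as a path with $\tau\ge C$. Join the last nodes of the two paths by an edge.

On the joined path, let $F_j=\min\{\Pi_j,\Pi_n-\Pi_j\}$ with $F_0=0$, and define $\m x$ by $x_{j+1}-x_j=F_j/\omega_j$. Then $\pi_j|(\mc L\m x)_j|=|F_{j-1}-F_j|\le\pi_j$, so $H\ge\sum_jF_j/\omega_j$. One block carries at most half of the total mass. On its edges, $F_j$ is the mass counted from its free end, so these edges contribute at least $C$ to the sum. Hence $H$ is unbounded.
\end{proof}

For instance, $\bar a_i=i^2\ln^3(i+1)$ suffices, whereas $\bar a_i=i^2\ln^2(i+1)$ does not. In particular, by Theorem~\ref{thm:opt}, unit weights allow no common deadline with a common input bound on all connected graphs.

\subsection{Identical agents under switching graph topologies}
If a clock is available and the input bound may depend on the network, unit weights are enough. For $t_0\le t<t_f=t_0+T$, let
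\begin{equation}\label{eq:clock}
\begin{gathered}
u_i=-\varkappa(t)\,\m c^\top\varrho(t)^{m\m I-\m J}\m e_i,\\
\varkappa(t)=1+\ln\frac T{t_f-t},\qquad\varrho(t)=\frac{\varkappa(t)}{t_f-t},
\end{gathered}
\end{equation}
and let $u_i=0$ afterwards. We need the following standard type of estimate (cf.\ \cite{Moreau}), proved in Appendix~\ref{app:first} for completeness.

\begin{Lemma}\label{lm:first}
Let $\mc L(t)$ switch measurably among unit-weight digraphs on $\mc V$ with spanning trees. There are $C,\lambda>0$, depending only on $n$, such that $\dot{\bm\xi}=-\mc L(t)\bm\xi$ implies $\osc\bm\xi(t+\tau)\le\min\{1,C\mathrm e^{-\lambda\tau}\}\osc\bm\xi(t)$ for all $\tau\ge0$.
\end{Lemma}

\begin{Theorem}\label{thm:clock}
For all $m$, $n$ and every switching signal as in Lemma~\ref{lm:first}, the law \eqref{eq:clock} achieves FwAT consensus within $T$. The inputs are $O((t_f-t)^p)$ as $t\uparrow t_f$ for every $p$. If $\m 1_n^\top\mc L(t)=\m 0$ for all $t$, the common state is $\mathrm e^{\m A(t-t_0)}\frac1n\sum_i\m x_i(t_0)$.
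\end{Theorem}
\begin{proof}
The system is linear, so solutions exist on $[t_0,t_f)$. Fix $t_*$ close to $t_f$ and mark values at $t_*$ by a star. Put $s=\varrho_*(t-t_*)\in[0,S]$, $\m p_i=\varrho_*^{-\m J}\m x_i$, $\xi_i=\m c^\top\m p_i$ and $\Delta=\max_{i,j}\|\m p_i-\m p_j\|$. By linearity, assume $\Delta(0)=1$.

Since $t_f-t=(t_f-t_*)(1-s/\varkappa_*)$, the ratios $\varkappa/\varkappa_*$ and $\varrho/\varrho_*$ tend to $1$ uniformly on $[0,S]$ as $t_*\uparrow t_f$. While $\Delta\le M$, we thus have $\bm\xi'=-\varkappa_*\mc L\bm\xi+\m d$ with $\osc(\m d)=o(\varkappa_*)$. Lemma~\ref{lm:first} and variation of constants give
\[
\osc\bm\xi(s)\le\|\m c\|\min\{1,C\mathrm e^{-\lambda\varkappa_*s}\}+o(1).
\]
Apply \eqref{eq:slow} to $\m p_i-\m p_j$. For $t_*$ close enough to $t_f$, it shows that $\Delta<M$ on $[0,S]$ and $\Delta(S)\le1/5$.

Repeat this on the windows $t_{j+1}=t_j+S/\varrho(t_j)$. Increasing $\varrho_*$ between windows does not increase $\Delta$, so $\Delta=O(5^{-j})$ on window $j$. We have $t_j\to t_f$ and $(t_f-t_{j+1})/(t_f-t_j)\to1$. Hence $\Delta$ decays faster than any power of $t_f-t$. So do the disagreement and the inputs, because $\varkappa$ and $\varrho$ grow at most polynomially in $1/(t_f-t)$. Stability follows from linearity. In the balanced case, $\sum_iu_i=0$, which gives the common state.
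\end{proof}

\section{Application to Formation Control}\label{sec:app}
As recalled in \cite[Sec.~V]{Tran}, feedback linearization reduces the hand position $\m h_i\in\mb R^2$ of a two-wheeled robot to $\ddot{\m h}_i=\m u_i$. Let constant points $\m h_i^*$ describe the desired shape, and apply \eqref{eq:law} with $m=2$ to each coordinate of $\m h_i-\m h_i^*$. This requires the relative hand positions and velocities and the desired displacements $\m h_i^*-\m h_j^*$.

Under Assumption~\ref{ass} and \eqref{eq:gains}, the hands form the shape within $T$ and then move with a common velocity. Corollary~\ref{cor:rest} brings them to rest within $2T$. Since the law is time-invariant, the shape is also restored within $T$ after a temporary disturbance has ended, without any restart.

\section{Conclusion}\label{sec:con}
A continuous, time-invariant law achieves FwAT consensus of integrator chains on every fixed digraph with a spanning tree. Its gain is governed by $H$, which also determines the order of the least worst-case peak input for bounded initial measurements. On undirected graphs, indexed agents can keep $H$ bounded without knowing the network exactly when $\sum_i\bar a_i^{-1/2}<\infty$.

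The constants $K_m$ and $\eta_m$ obtained from the proof are very conservative, so the optimality concerns only the dependence on the graph. The time-invariant law need not preserve the average, and we have not shown that it tolerates fast switching. These two properties were obtained here only with a clock.

\appendices
\section{Proof of Lemma~\ref{lm:lin}}\label{app:lin}
For $\m z\ne\m 0$, let $\theta=\theta(\m D(\theta_0)\m z)$, $\vartheta=\theta-\theta_0$, $q=\gamma(\theta)/\gamma(\theta_0)$ and $\chi=d\ln\gamma/d\theta$. Then $\bm\omega=\mathrm e^{-\vartheta}q^{-\m J}\m z$ is a unit vector, and $\tilde\sigma(\m z)=\m c^\top q^{m\m I-\m J}\m z$. Differentiating $\|\bm\omega\|^2=1$ gives
\[
(1+\chi\,\bm\omega^\top\m J\bm\omega)\,d\vartheta=\mathrm e^{-\vartheta}\bm\omega^\top q^{-\m J}d\m z .
\]
Therefore
\[
\nabla\tilde\sigma=q^{m\m I-\m J}(\m c+\beta\bm\omega),\qquad\beta=\frac{\chi\,\m c^\top(m\m I-\m J)\bm\omega}{1+\chi\,\bm\omega^\top\m J\bm\omega}.
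\]
Put $p=2m\epsilon$. Since $|\chi|\le\epsilon$, we have $|\beta|\le p\|\m c\|\le1/2$. The last entry of the gradient is thus at least $q/2>0$. Together with continuity at the origin, this proves monotonicity.

By \eqref{eq:slope}, $|\vartheta|\le2\,|\ln\|\m z\||$, and $|\ln q|\le\epsilon|\vartheta|$. Hence the diagonal entries of $q^{m\m I-\m J}$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\max\{\|\m z\|,\|\m z\|^{-1}\}^p$. As $\epsilon\to0$, we have $\beta\to0$ and $\Lambda\to1$ uniformly on $\delta\le\|\m z\|\le5N$, which gives the gradient estimate.

Finally, $|\tilde\sigma(\m z)-\m c^\top\m z|\le\|\m c\|\,\|\m z\|(\Lambda-1)$. We have $r^{1-p}-r\le p$ for $0\le r\le1$, and $r(r^p-1)\le pr^2$ for $r\ge1$. The error is therefore at most $25pN^2\|\m c\|$ on $\|\m z\|\le5N$. None of these bounds involves $\eta$ or $\theta_0$.

\section{Proof of Lemma~\ref{lm:first}}\label{app:first}
By \eqref{eq:max}, the interval spanned by the entries of $\bm\xi$ does not expand. Normalize it initially to $[0,1]$. Suppose that $\mc V=\mc V_1\cup\mc V_2$, with $\xi_i\ge\beta$ on $\mc V_1$ and $1-\xi_i\ge\beta$ on $\mc V_2$. Initially this holds with $\beta=1/2$.

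If neither set is $\mc V$, then at each time some edge leaves a set that contains a root. In a window of length $2n^2$, one of the sets, say $\mc V_1$, therefore has a fixed edge to a node $i\notin\mc V_1$ that is present for a total time of at least $1$. Every entry satisfies $\dot\xi_l\ge-n\xi_l+\sum_ja_{lj}\xi_j$, and the same holds for $\m 1_n-\bm\xi$. So at the end of the window the property holds for $\mc V_1\cup\{i\}$ and $\mc V_2$, with $\beta\mathrm e^{-2n^3}$ in place of $\beta$.

After at most $n$ windows, one of the sets is $\mc V$. Then $\osc(\bm\xi)\le1-\frac12\mathrm e^{-2n^4}$. Iterating this contraction proves the lemma.

\end{document}
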